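# Differential Privacy on Affine Manifolds: A Short Proof by One Separating Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the characterization, due to Ren, Wang, Yuan and Shi, of differentially private Gaussian and Laplace mechanisms over affine manifolds. The characterization has two parts, a rank condition and a sensitivity bound. Together they say that one convex set, the image of a norm ball under the noise matrix, contains every difference of adjacent query answers. For a difference outside this set, a separating hyperplane violates privacy. For a difference inside it, a comparison of two densities establishes privacy. The proof needs no privacy loss variables, no auxiliary mechanism, no separate rank argument and no monotonicity lemma. It also applies to noise matrices of arbitrary rank.

## 1 Introduction

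Differential privacy limits how well an observer of a randomized release can tell two adjacent datasets apart (Dwork et al. 2006). In control systems the dataset is often a trajectory, and its entries obey linear equations that the observer knows. Ren et al. (2026) modeled this by confining the data to a public affine manifold. Their main theorem determines exactly when a linear query with correlated, possibly singular, Gaussian noise is private, and a companion theorem treats Laplace noise. Each has two conditions:

- a rank condition, under which the noise reaches every direction in which the answer can move;
- a sensitivity bound, under which the noise is large enough in those directions.

The original proof handles these one after the other. We prove them as a single statement. The contributions are the following.

(i) For Gaussian noise, one half-space proves the necessity of both conditions. Sufficiency follows from one density comparison, after a zero column is appended to the noise matrix.

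(ii) For Laplace noise, the same hyperplane argument applies, with an exponential moment in place of the half-space.

(iii) Neither argument inverts the noise matrix, so both theorems extend beyond the full-column-rank case of Ren et al. (2026).

**Related Work.** The closest work is Ren et al. (2026), whose Gaussian proof builds on the exact calibration of isotropic noise by Balle & Wang (2018). Mirshani et al. (2019) showed that a range condition is necessary for Gaussian perturbations of functional data. Kim et al. (2022) calibrated rank-deficient Gaussian noise under Gaussian differential privacy. More recently, Lafferty & Roy (2026) obtained a sufficient condition under linear invariants by passing to coordinates in which the covariance is nonsingular.

The individual tools used here are known. Covering the query differences by an ellipsoid is a standard route to privacy (Nikolov et al. 2013). Edmonds et al. (2020) and Nikolov & Tang (2023) derived lower bounds, up to constant factors, from one-dimensional marginals, and our necessity proofs are exact versions of that idea. The Gaussian density comparison is that of Neyman & Pearson (1933), used for privacy by Dong et al. (2022) among others. The Laplace comparison is that of Dwork et al. (2006). Padding a vector to a prescribed norm is also familiar, for example from the completion of columns in the matrix mechanism (Li et al. 2010). Our contribution is to combine these tools so that the intermediate steps of the earlier proof are not needed.

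**Paper Organization.** Section 2 fixes the setting and Section 3 states the theorems. Section 4 compares the proofs, and Section 5 concludes. The complete proofs are in Appendices A and B.

**Notation.** The vectors $\mathbf e_i$ form the standard basis of $\mathbb R^n$. For an index set $\mathrm d$, the matrices $\mathbf D_{\mathrm d}$ and $\mathbf E_{\mathrm d}$ consist of the corresponding columns of $\mathbf D$ and $\mathbf I_n$. We write $B_p(s)=\{\mathbf u\in\mathbb R^r:\|\mathbf u\|_p\le s\}$, and $\Phi$ for the standard normal distribution function. The laws $\mathcal N(0,1)^r$ and $\mathcal L(0,1)^r$ have densities proportional to $e^{-\|\mathbf z\|_2^2/2}$ and $e^{-\|\mathbf z\|_1}$ on $\mathbb R^r$.

## 2 Problem Definition

### 2.1 Differential Privacy

Given $\mathbf F\in\mathbb R^{m\times n}$, $\Lambda\in\mathbb R^{m\times r}$ and a random vector $\boldsymbol\eta\in\mathbb R^r$, consider the mechanism

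$$\mathscr M(\mathbf x)=\mathbf F\mathbf x+\boldsymbol\gamma,\qquad \boldsymbol\gamma=\Lambda\boldsymbol\eta .$$

Throughout, $\epsilon\ge0$ and $\delta\in[0,1)$.

**Definition 1.** The mechanism is *$(\epsilon,\delta)$-differentially private* for an adjacency relation if

$$\mathbb P(\mathscr M(\mathbf x)\in R)\le e^\epsilon\,\mathbb P(\mathscr M(\mathbf x')\in R)+\delta$$

for all adjacent $\mathbf x,\mathbf x'$ and all Borel sets $R\subseteq\mathbb R^m$.

Call a shift $\mathbf h\in\mathbb R^m$ *masked* if

$$\mathbb P(\boldsymbol\gamma+\mathbf h\in R)-e^\epsilon\,\mathbb P(\boldsymbol\gamma\in R)\le\delta\qquad\text{for all Borel }R. \tag{1}$$

Translate $R$ by $-\mathbf F\mathbf x'$ in Definition 1. This shows that $\mathscr M$ is private exactly when every element of

$$\mathcal S:=\{\mathbf F(\mathbf x-\mathbf x'):\ \mathbf x,\mathbf x'\text{ adjacent}\}$$

is masked. The set $\mathcal S$ is the sensitivity space of Awan & Slavković (2021).

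### 2.2 Two Failures of Privacy: A Motivating Example

**Example 1.** Let the data satisfy $x_1=2x_2$, let $\mathbf F=\mathbf I_2$, and let $\eta\sim\mathcal N(0,1)$. An observer sees the output $\mathbf y$ and compares two inputs that differ by $(2,1)^\top$. Take $\lambda>0$.

(i) If $\Lambda=\lambda(2,1)^\top$, the statistic $y_2$ moves by $1$ and has standard deviation $\lambda$. For small $\lambda$, privacy fails because the noise is too weak.

(ii) If $\Lambda=\lambda(1,1)^\top$, the statistic $y_1-y_2$ moves by $1$ and has standard deviation $0$. Privacy fails because the noise has the wrong direction.

In both cases a linear statistic moves too far relative to its standard deviation. This is why one argument can detect both failures. $\square$

### 2.3 Differential Privacy over Affine Manifolds

We follow the setting of Ren et al. (2026). The data lie in $\mathcal C_d=\{\mathbf x:\mathbf D\mathbf x+\mathbf b=0\}$, where $\mathbf D\in\mathbb R^{q\times n}$ has rank $q<n$. Let $\mathrm d_j$, $j\in\mathcal I$, be the $q$-element index sets for which $\mathbf D_{\mathrm d_j}$ is invertible. Fix $\mu>0$.

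**Definition 2.** Points $\mathbf x,\mathbf x'\in\mathcal C_d$ are *$\mu$-adjacent* if there are $j\in\mathcal I$ and $i\notin\mathrm d_j$ such that $|x_i-x_i'|\le\mu$ and $x_k=x_k'$ for all $k\notin\mathrm d_j\cup\{i\}$.

The original definition includes one more equation, which is equivalent to $\mathbf D(\mathbf x-\mathbf x')=0$ and so holds on $\mathcal C_d$. From now on, privacy and the set $\mathcal S$ refer to this adjacency.

## 3 Differential Privacy Conditions on Manifolds

Let the columns of $\mathbf D^\perp$ be a basis of $\ker\mathbf D$, and put $\Psi_j=\mathbf I_n-\mathbf E_{\mathrm d_j}\mathbf D_{\mathrm d_j}^{-1}\mathbf D$. When $\operatorname{rank}\Lambda=r$, put $\Lambda^\dagger=(\Lambda^\top\Lambda)^{-1}\Lambda^\top$ and

$$\Delta^{(p)}=\max_{j\in\mathcal I}\ \max_{i\notin\mathrm d_j}\ \|\Lambda^\dagger\mathbf F\Psi_j\mathbf e_i\|_p .$$

Then $\Delta^{(2)}$ and $\Delta^{(1)}$ are the constants $\Delta_{\mathcal N}$ and $\Delta_{\mathcal L}$ of Ren et al. (2026). Their maxima also run over $i\in\mathrm d_j$, but those terms are zero.

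### 3.1 Gaussian Mechanism

For $y>0$ let

$$\kappa(\epsilon,y)=\Phi\Big(\frac y2-\frac\epsilon y\Big)-e^\epsilon\,\Phi\Big(-\frac y2-\frac\epsilon y\Big).$$

This function is continuous in $y$, with limit $0$ at $0$ and limit $1$ at $\infty$. For $\delta\in(0,1)$, the equation $\kappa(\epsilon,s)=\delta$ therefore has a root $s>0$, denoted $\kappa_\epsilon^{-1}(\delta)$. To include $\delta=0$, we set $\kappa_\epsilon^{-1}(0)=0$.

**Theorem 1.** *Let $\boldsymbol\eta\sim\mathcal N(0,1)^r$ and $s=\kappa_\epsilon^{-1}(\delta)$.*

*(i) For every $\Lambda$, the set of masked shifts is $\Lambda B_2(s)$. Hence $\mathscr M$ is $(\epsilon,\delta)$-differentially private if and only if $\mathcal S\subseteq\Lambda B_2(s)$.*

*(ii) (Ren et al. 2026, Theorem 1.) If $\operatorname{rank}\Lambda=r$, then $\mathscr M$ is $(\epsilon,\delta)$-differentially private over $\mathcal C_d$ under $\mu$-adjacency if and only if*

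$$\operatorname{rank}\begin{bmatrix}\Lambda&\mathbf F\mathbf D^\perp\end{bmatrix}=r \tag{2}$$

*and $\Delta_{\mathcal N}\le\kappa_\epsilon^{-1}(\delta)/\mu$.*

The proof works for any root $s$. For $m=r=1$ and $\Lambda=1$ it shows that the masked set is $[-s,s]$, so the uniqueness of the root is a by-product.

### 3.2 Laplace Mechanism

**Theorem 2.** *Let $\boldsymbol\eta\sim\mathcal L(0,1)^r$ and $\delta=0$.*

*(i) For every $\Lambda$, the set of masked shifts is $\Lambda B_1(\epsilon)$. Hence $\mathscr M$ is $(\epsilon,0)$-differentially private if and only if $\mathcal S\subseteq\Lambda B_1(\epsilon)$.*

*(ii) (Ren et al. 2026, Theorem 2.) If $\operatorname{rank}\Lambda=r$, then $\mathscr M$ is $(\epsilon,0)$-differentially private over $\mathcal C_d$ under $\mu$-adjacency if and only if (2) holds and $\Delta_{\mathcal L}\le\epsilon/\mu$.*

Part (i) covers noise laws that part (ii) does not. For $\Lambda=[2\ \ 1]$, the noise $2\eta_1+\eta_2$ is not a multiple of a Laplace variable, and it masks exactly the shifts with $|h|\le2\epsilon$. Using the Moore–Penrose inverse in $\Delta_{\mathcal L}$ would certify only $|h|\le5\epsilon/3$.

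## 4 Comparison with Earlier Proofs

The table lists the steps of the original proofs and what replaces them.

| Step | Ren et al. (2026) | This paper |
|---|---|---|
| 1. Rank condition | Separate argument with an annihilator of $\Lambda$ | The test that also gives the sensitivity bound |
| 2. Singular noise | Splitting of the output space, and equivalence with the mechanism $\Lambda^\dagger\mathbf F\mathbf x+\boldsymbol\eta$ | The preimage of an event |
| 3. Gaussian constant | Theorem 5 of Balle & Wang (2018), and the law of the privacy loss | The sign of a difference of densities |
| 4. Worst adjacent pair | Monotonicity of $\kappa$, by differentiation | A zero column and a fixed threshold |
| 5. Laplace necessity | Construction of a set on which the triangle inequality is tight | One exponential moment |

The original Gaussian proof can be abbreviated by quoting the analytic Gaussian mechanism (Balle & Wang 2018, Theorem 8). This keeps steps 1 and 2 and moves steps 3 and 4 into the citation. Applying the Neyman–Pearson lemma to the auxiliary mechanism shortens step 3, but keeps steps 1, 2 and 4. The proof below quotes no privacy result. Its only additional ingredient is the separation of a point from a compact convex set.

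Avoiding step 2 also removes a difficulty. Appendix A.2 of Ren et al. (2026) writes the probability of an event as the product of the probabilities of its two projections. This is valid for product events, but not in general. For $\Lambda=(1,0)^\top$ and $\mathbf F\mathbf x=0$, the diagonal of $\mathbb R^2$ has probability $0$, while both of its projections have probability $1$. The step can be repaired by using slices, and the theorems are unaffected.

## 5 Conclusions

The Gaussian and Laplace privacy conditions on an affine manifold each reduce to one inclusion, of the sensitivity space in a linear image of a norm ball. The manifold enters only in Lemma 1, where this inclusion is written in matrix form. Part (i) of each theorem therefore also applies to nonlinear queries and other adjacency relations, with $\mathcal S$ the set of differences of adjacent answers.

## Appendix A. Proof of Theorem 1

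### A.1 A Technical Lemma

The following lemma deduces part (ii) from part (i) in both theorems.

**Lemma 1.** *Let $\operatorname{rank}\Lambda=r$, $p\in\{1,2\}$ and $s\ge0$. Then $\mathcal S\subseteq\Lambda B_p(s)$ if and only if (2) holds and $\mu\Delta^{(p)}\le s$.*

*Proof.* We have $\mathbf D\Psi_j=0$, and $\Psi_j$ changes only the entries indexed by $\mathrm d_j$. So $\Psi_j\mathbf z$ lies in $\ker\mathbf D$ and agrees with $\mathbf z$ outside $\mathrm d_j$. It is the only such vector, since $\mathbf D_{\mathrm d_j}$ is invertible.

The differences of adjacent points are therefore exactly the vectors $t\Psi_j\mathbf e_i$ with $j\in\mathcal I$, $i\notin\mathrm d_j$ and $|t|\le\mu$. They span $\ker\mathbf D$, because each $\mathbf z\in\ker\mathbf D$ equals $\sum_{i\notin\mathrm d_j}z_i\Psi_j\mathbf e_i$. Thus (2) says that $\mathcal S\subseteq\operatorname{im}\Lambda$, and $\mu\Delta^{(p)}=\max_{\mathbf h\in\mathcal S}\|\Lambda^\dagger\mathbf h\|_p$.

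Finally, since $\Lambda^\dagger\Lambda=\mathbf I_r$, a vector $\mathbf h$ lies in $\Lambda B_p(s)$ if and only if $\mathbf h\in\operatorname{im}\Lambda$ and $\|\Lambda^\dagger\mathbf h\|_p\le s$. $\square$

For part (i) we use the separation theorem: if $K\subset\mathbb R^m$ is nonempty, compact and convex and $\mathbf h\notin K$, then some $\mathbf w$ satisfies $\mathbf w^\top\mathbf h>\max_{\mathbf y\in K}\mathbf w^\top\mathbf y$. (Take for $\mathbf w$ the vector to $\mathbf h$ from its nearest point in $K$.)

Let $\delta>0$; the endpoint $\delta=0$ is treated at the end of B.1. With $c=\epsilon/s+s/2$, the definition of $s$ reads

$$\Phi(s-c)-e^\epsilon\,\Phi(-c)=\delta. \tag{3}$$

### A.2 Proof of Necessity

Let $\mathbf h\notin\Lambda B_2(s)$. Separation gives $\mathbf w$ with $\mathbf w^\top\mathbf h>s\sigma$, where $\sigma=\|\Lambda^\top\mathbf w\|_2$. Since $\mathbf w^\top\boldsymbol\gamma\sim\mathcal N(0,\sigma^2)$, the half-space $R=\{\mathbf y:\mathbf w^\top\mathbf y>c\sigma\}$ satisfies

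$$\mathbb P(\boldsymbol\gamma+\mathbf h\in R)>\Phi(s-c),\qquad \mathbb P(\boldsymbol\gamma\in R)\le\Phi(-c).$$

Indeed, these probabilities are $\Phi(\mathbf w^\top\mathbf h/\sigma-c)$ and $\Phi(-c)$ if $\sigma>0$, and they are $1$ and $0$ if $\sigma=0$. By (3), the set $R$ violates (1), so $\mathbf h$ is not masked.

### A.3 Proof of Sufficiency

Let $\mathbf h=\Lambda\mathbf u$ with $\|\mathbf u\|_2\le s$. Append a zero column to $\Lambda$, an independent standard normal entry to $\boldsymbol\eta$, and the entry $(s^2-\|\mathbf u\|_2^2)^{1/2}$ to $\mathbf u$. This changes neither $\boldsymbol\gamma$ nor $\mathbf h$, so we may assume $\|\mathbf u\|_2=s$.

The density $g$ of $\boldsymbol\eta$ satisfies $g(\mathbf z-\mathbf u)=e^{\mathbf u^\top\mathbf z-s^2/2}g(\mathbf z)$. Hence $f(\mathbf z):=g(\mathbf z-\mathbf u)-e^\epsilon g(\mathbf z)$ is positive exactly where $\mathbf u^\top\mathbf z>cs$. For every Borel set $R$,

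$$\mathbb P(\boldsymbol\gamma+\mathbf h\in R)-e^\epsilon\,\mathbb P(\boldsymbol\gamma\in R)=\int_{\{\Lambda\mathbf z\in R\}}f\ \le\int_{\{\mathbf u^\top\mathbf z>cs\}}f=\Phi(s-c)-e^\epsilon\,\Phi(-c).$$

The last equality holds because $\mathbf u^\top(\boldsymbol\eta+\mathbf u)\sim\mathcal N(s^2,s^2)$ and $\mathbf u^\top\boldsymbol\eta\sim\mathcal N(0,s^2)$. By (3), $\mathbf h$ is masked. This proves part (i), and Lemma 1 with $p=2$ gives part (ii). $\square$

## Appendix B. Proof of Theorem 2

### B.1 Proof of Necessity

If $\mathbf h$ is masked with $\delta=0$, the law of $\boldsymbol\gamma+\mathbf h$ is at most $e^\epsilon$ times the law of $\boldsymbol\gamma$. Integrating $e^{\mathbf w^\top\mathbf y}$ against both gives $e^{\mathbf w^\top\mathbf h}\,\mathbb Ee^{\mathbf w^\top\boldsymbol\gamma}\le e^\epsilon\,\mathbb Ee^{\mathbf w^\top\boldsymbol\gamma}$. Therefore

$$\mathbf w^\top\mathbf h\le\epsilon\qquad\text{whenever }\ \mathbb Ee^{\mathbf w^\top\boldsymbol\gamma}<\infty. \tag{4}$$

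Now let $\mathbf h\notin\Lambda B_1(\epsilon)$. Separation gives $\mathbf w$ with $\mathbf w^\top\mathbf h>\epsilon\|\Lambda^\top\mathbf w\|_\infty$. Multiply $\mathbf w$ by a number strictly between $\epsilon/(\mathbf w^\top\mathbf h)$ and $1/\|\Lambda^\top\mathbf w\|_\infty$, where $1/0=\infty$. Then $\mathbf w^\top\mathbf h>\epsilon$ and $\|\Lambda^\top\mathbf w\|_\infty<1$. The second inequality makes $\mathbb Ee^{\mathbf w^\top\boldsymbol\gamma}=\prod_k\mathbb Ee^{(\Lambda^\top\mathbf w)_k\eta_k}$ finite. So (4) fails, and $\mathbf h$ is not masked.

*The endpoint $\delta=0$ of Theorem 1.* The derivation of (4) applies to any noise. For Gaussian noise the expectation is finite for every $\mathbf w$, so a masked shift must be $0$. The shift $0$ is always masked, so the masked set is $\{0\}=\Lambda B_2(0)$.

### B.2 Proof of Sufficiency

Let $\mathbf h=\Lambda\mathbf u$ with $\|\mathbf u\|_1\le\epsilon$. By the triangle inequality, the density $g(\mathbf z)=2^{-r}e^{-\|\mathbf z\|_1}$ satisfies $g(\mathbf z-\mathbf u)\le e^\epsilon g(\mathbf z)$. Integrating over $\{\mathbf z:\Lambda\mathbf z\in R\}$ gives (1) with $\delta=0$. This proves part (i), and Lemma 1 with $p=1$ and $s=\epsilon$ gives part (ii). $\square$
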